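# On the pivots gained and lost by leaving the dual feasible region of a network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual network exterior point simplex algorithm (DNEPSA) of Geranis, Paparrizos and Sifaleras solves the uncapacitated minimum cost network flow problem through trees that need not be dual feasible. Its experimental advantage over the dual network simplex algorithm (DNSA) has been attributed to this freedom. We compare DNEPSA with all pivot rules of DNSA at once, on the same instance and from the same starting tree. There are instances with $n$ nodes, and starting trees, for which every DNSA rule makes exactly $n-1$ pivots, the least possible number, while DNEPSA makes $2^{\Omega(n)}$. There are others for which DNEPSA makes $n-3$ iterations, again the least possible number, while every DNSA rule makes at least $(n-4)^2/16$. For non-degenerate instances with an optimal solution, we prove that the first gap is the largest possible up to a logarithmic factor in the exponent, and that the worst-case number of iterations of DNEPSA is $2^{\Theta(n)}$.

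**Keywords.** Network flows, exterior point simplex algorithm, dual network simplex algorithm, pivot rules, monotone paths.

**Mathematics Subject Classification.** 90C27, 90C35, 90C49, 90B10.

## 1. Introduction

The minimum cost network flow problem (MCNFP) asks for the cheapest way to route given supplies to given demands. Simplex-type algorithms solve it by exchanging arcs of a spanning tree. DNSA keeps the tree dual feasible, and it has many pivot rules, some of them polynomial [8]. DNEPSA [6] starts from the same kind of tree but does not keep it dual feasible. In the experiments of [6], DNSA needed between 1.02 and 1.42 times as many iterations as DNEPSA. The explanation offered there, and for exterior point methods in general in [10], is that a route through the infeasible region can be shorter than a feasible one.

This explanation is about feasible routes in general, whereas an experiment tests one pivot rule. It suggests the following question. *Can the exterior route be much shorter than every route available to DNSA, and can it be much longer than all of them?*

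Earlier work treats each method separately. Paparrizos [9] gave an exponential example for an exterior point algorithm on general linear programs. Zadeh [12] gave exponential examples for several network algorithms, and Disser and Skutella [4] simplified them. Those networks are built to have long feasible routes. Balinski [2] showed that vertices of a dual transportation polyhedron can be at quadratic distance, and upper bounds for general networks appear in [1, 3]. As far as we know, DNEPSA has not been separated from the whole family of DNSA rules in either direction.

Let $E$ be the number of iterations of DNEPSA. Let $D_{\min}$ and $D_{\max}$ be the lengths of the shortest and the longest DNSA run from the same tree. This paper proves the following.

(i) There are non-degenerate instances and starting trees with $D_{\min}=D_{\max}=n-1$ and $E\ge 2^{(n-8)/14}$. These instances have only one primal feasible tree, and DNSA needs at most $2(n-1)$ pivots from any start under any rule.

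(ii) There are non-degenerate instances and starting trees with $E=n-3$ and $D_{\min}\ge (n-4)^2/16$. The starting tree has only four arcs of negative flow.

(iii) Every non-degenerate instance with an optimal solution satisfies $E\le 6\cdot 2^{D_{\max}}D_{\max}!$ and $E<8^n$. If the starting tree has exactly one arc of negative flow, then $D_{\min}\le E\le D_{\max}$.

Together, (i) and (iii) determine the worst-case number of iterations up to the base of the exponential. The complexity of DNEPSA was left open in [6].

Section 2 fixes the notation, and Section 3 recalls DNEPSA. Section 4 proves the upper bounds. Sections 5 and 6 construct the two families of instances, and Section 7 lists what remains open.

## 2. Problem statement and notation

Consider a connected directed network with $n$ nodes, incidence matrix $A$, arc costs $c$, and supplies $b$ that sum to zero. The uncapacitated MCNFP is

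$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge0. \tag{2.1}$$

We assume throughout that it has an optimal solution. The dual problem is

$$\text{maximize } b^Tw\quad\text{subject to}\quad s_{ij}(w)=c_{ij}-w_i+w_j\ge0\ \text{ for every arc }(i,j). \tag{2.2}$$

We fix $w_o=0$ at a root node $o$ and denote the dual feasible region by $P$. We call $s_e(w)$ the *slack* of arc $e$, and the arc is *tight* if its slack is zero. For every $w$ and every $x$ with $Ax=b$,

$$b^Tw=c^Tx-\sum_e x_e\,s_e(w). \tag{2.3}$$

A spanning tree determines a flow that vanishes outside the tree, and potentials that make its arcs tight. A tree arc is *negative* or *positive* according to the sign of its flow.

A *DNSA pivot* removes a negative arc from a dual feasible tree. This splits the tree into two components; let $S$ be the one without $o$. The potentials on $S$ are shifted together, so as to increase the slack of the removed arc, until another arc becomes tight and enters. By (2.3), the shift is upwards if the total supply of $S$ is positive, and downwards if it is negative.

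A *DNSA run* starts at a given dual feasible tree $T_0$ and makes such pivots until the tree is optimal. All choices are allowed, so the runs cover all pivot rules. A tree is *reachable* if it occurs in some run. We write $k$ for the number of negative arcs of $T_0$.

If the optimal tree $T^*$ is unique, every method that exchanges one arc at a time needs at least $|T^*\setminus T_0|$ pivots.

## 3. Algorithm description

We state DNEPSA in parametric form. Reading exterior point methods parametrically is not new; see the survey [11].

**Step 0 (Initializations).** Put $T=T_0$ and $\alpha=0$. Let $I_-$ be the set of negative arcs of $T$, and let $I_+=T\setminus I_-$. For the current sets, $w(\alpha)$ denotes the potentials that give slack $\alpha$ to the arcs of $I_-$ and slack $0$ to those of $I_+$.

**Step 1 (Test of optimality).** If $I_-$ is empty, stop.

**Step 2 (Choice of entering arc).** Increase $\alpha$ as far as $w(\alpha)\in P$ allows. An arc that blocks further increase enters.

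**Step 3 (Choice of leaving arc).** Push flow around the resulting cycle, in the direction of the entering arc, until a flow on $I_-$ rises to zero (*type A*) or a flow on $I_+$ falls to zero (*type B*). That arc leaves.

**Step 4 (Pivoting).** Delete the leaving arc from its set, add the entering arc to $I_+$, and return to Step 1.

In the notation of [6], the slack vector of $w(\alpha)$ is $s+\alpha d$, and Step 2 is the ratio test (3.6) of that paper. Step 4 does not move the point $w(\alpha)$, which therefore traces a continuous path in $P$. The set $I_-$ only shrinks. A *phase* is a maximal sequence of iterations with the same $I_-$.

Summing slacks around the cycle $C$ of an iteration gives

$$c(C)=j\alpha. \tag{3.1}$$

Here $c(C)$ is the signed cost of $C$, and $j\ge1$ is the number of forward minus the number of backward arcs of $I_-$ in $C$.

An instance is *non-degenerate* if, in every spanning tree, no tree arc has zero flow and no other arc is tight, and if $\alpha$ increases strictly from each iteration to the next. By (3.1), this holds for all $(b,c)$ outside finitely many hyperplanes. In that case $P$ is simple, its vertices are the dual feasible trees, and the DNSA pivots are exactly the edges of $P$ along which $b^Tw$ increases.

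## 4. Mathematical proof of the upper bounds

All instances in this section are non-degenerate. The first theorem shows that a single negative arc allows neither a gain nor a loss.

**Theorem 4.1.** *If $k=1$, then $D_{\min}\le E\le D_{\max}$.*

*Proof.* Let $I_-=\{e\}$. In each iteration the $n-2$ arcs of $I_+$ stay tight, so $w(\alpha)$ traverses an edge of $P$ from one vertex to the next. By (2.3), the objective increases at the rate $-x_e>0$. These edges form a DNSA run of length $E$. □

For larger $k$, the point $w(\alpha)$ crosses faces of higher dimension. The next theorem ties each of these faces to DNSA. Its proof uses the parametric objective of Gass and Saaty [5].

**Theorem 4.2.** *Let $Ax=b$, and let every arc with $x_e<0$ belong to $T_0$. Suppose that some point of $P$ makes all arcs with $x_e>0$ tight. Then some reachable tree contains all arcs with $x_e>0$.*

*Proof.* Put
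$$\psi(w)=\sum_{x_e<0}|x_e|\,s_e(w),\qquad f_\lambda(w)=b^Tw-\lambda\psi(w).$$
By (2.3), $f_1(w)=c^Tx-\sum_{x_e>0}x_es_e(w)$. Hence the maximizers of $f_1$ on $P$ are the points at which all arcs with $x_e>0$ are tight. It suffices to find a reachable maximizer.

The face $\psi=0$ contains $T_0$, so its best vertex for $b^Tw$ is reachable. Along every edge at that vertex, either $b^Tw$ decreases or $\psi$ increases. The vertex therefore maximizes $f_\lambda$ on $P$ for large $\lambda$.

Among the reachable vertices that maximize some $f_\lambda$ with $\lambda\ge1$, take the one with the largest $b^Tw$. Take the least such $\lambda$ for this vertex. If $\lambda>1$, then some edge at the vertex has $f_\lambda$ constant and $\psi$ increasing. Thus $b^Tw$ increases along this edge, and the edge is bounded. Its other end is a better reachable maximizer of $f_\lambda$, a contradiction. So $\lambda=1$. □

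Next we count the reachable trees. The second bound below is the known signature argument (see [1, 2]), included for completeness.

**Theorem 4.3.** *We have $k\le D_{\max}$, and the number $R$ of reachable trees satisfies*
$$R\le 3\,D_{\max}!\qquad\text{and}\qquad R\le\binom{2n-2}{n-1}.$$

*Proof.* A simple polytope of dimension $j$, with a generic objective, has an ascending path of $j$ edges from its lowest vertex. To see this, choose a facet that contains the lowest vertex but not the highest, use induction in that facet, and add one more edge.

Consider a dual feasible tree with $j$ negative arcs, and the face on which its positive arcs are tight. This face has dimension $j$. By (2.3), it is bounded and the tree is its lowest vertex. So DNSA can make at least $j$ further pivots from the tree.

It follows that $k\le D_{\max}$, and that a tree reached after $i$ pivots offers at most $D_{\max}-i$ choices. Hence
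$$R\le\sum_{i=0}^{D_{\max}}\frac{D_{\max}!}{(D_{\max}-i)!}\le3\,D_{\max}!.$$

For the second bound, let $T\ne T'$ be dual feasible trees with potentials $w$ and $w'$. Let $S$ be the set of nodes at which $w'-w$ is largest. Feasibility of $w'$ shows that every arc of $T$ with its tail in $S$ has its head in $S$ and belongs to $T'$. Some arc of $T'$ joins $S$ to its complement, and feasibility of $w$ shows that its tail is in $S$.

Thus $T$ and $T'$ have different out-degree vectors. There are $\binom{2n-2}{n-1}$ vectors of $n$ non-negative integers with sum $n-1$. □

These two theorems limit what DNEPSA can lose.

**Theorem 4.4.** *We have $E\le2^{k+1}R$. In particular, $E\le6\cdot2^{D_{\max}}D_{\max}!$ and $E<8^n$.*

*Proof.* Consider an iteration with entering arc $g$, and stop the push of Step 3 halfway. The flow obtained is negative exactly on $I_-\subseteq T_0$ and positive exactly on $I_+\cup\{g\}$. The latter arcs are tight at $w(\alpha)\in P$. By Theorem 4.2, they lie in a reachable tree $T'$. So the cycle of the iteration lies in $T'\cup I_-$, a graph with fewer than $2^{|I_-|}$ cycles.

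Within a phase, the cycle determines $\alpha$ by (3.1), so no cycle is used twice. A phase therefore has at most $2^{|I_-|}R$ iterations. Sum over $|I_-|=1,\dots,k$ and apply Theorem 4.3. □

The gain, in contrast, is never exponential. This follows directly from a theorem of Kalai [7] (see also [13, Chapter 3]). In a pointed polyhedron of dimension $d\ge2$ with $f$ facets, and for a generic objective that is bounded above, every vertex has an ascending path to the optimum with $f^{O(\log d)}$ edges.

**Theorem 4.5.** *If $E\ge2$, then $D_{\min}\le E^{O(\log E)}$.*

*Proof.* The face on which $T_0\cap T^*$ is tight contains both trees and has dimension $d=|T^*\setminus T_0|\le E$. It has at most one facet for each ordered pair of the $d+1$ components of $T_0\cap T^*$. Apply Kalai's theorem to this face; the case $d\le1$ is trivial. □

## 5. Instances on which DNEPSA is slower than every DNSA rule

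We hide a hard network behind pairs of arcs that are never tight together in $P$. DNSA treats the two arcs of a pair as alternatives. DNEPSA keeps one of them in the tree with slack $\alpha$, and so comes to treat the pair as a single arc of the hard network.

The hard network is the version of Zadeh's construction [12] given in [4]. The network $Z_0$ is one arc $(u_0,v_0)$ of cost $0$ and capacity $1$. To obtain $Z_i$ from $Z_{i-1}$, add four arcs of capacity $2^{i-1}$:

- $(u_i,u_{i-1})$ and $(v_{i-1},v_i)$, of cost $0$;
- $(u_i,v_{i-1})$ and $(u_{i-1},v_i)$, of cost $2^{i-1}-\frac12$.

Fix $q\ge1$, and let $f(y)$ be the least cost of a flow of value $y$ from $u_q$ to $v_q$ in $Z_q$. By [4, Lemma 1, with zero perturbation], the maximum flow value is $2^q$ and

$$f\text{ has slope }j\text{ on }[j,j+1],\qquad j=0,\dots,2^q-1. \tag{5.1}$$

We first remove the capacities $\kappa_a$ in the standard way. The *tails* are the nodes of $Z_q$. The *heads* are the arcs of $Z_q$ and one further element $t$. Tails and heads together are called *hubs*.

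For each arc $a=(i,j)$ of $Z_q$, create a *link* $(i,a)$ with the cost of $a$ and a link $(j,a)$ of cost $0$. Add a link $(v_q,t)$ of cost $0$. Write $\gamma_\ell$ for the cost of link $\ell$.

Put $\beta_a=-\kappa_a$, $\beta_t=-2^q$ and $\beta_{u_q}=2^q$. For every other tail $i$, let $\beta_i>0$ be the total capacity entering $i$ in $Z_q$. Finally, let
$$M=1+\sum_\ell(\gamma_\ell+2^q),\qquad B=1+\sum_{\text{hubs }i}|\beta_i|.$$

The instance $G_q$ has a root $o$, a node for each hub and a node for each link. Every node except $o$ owns two arcs, as shown in Table 1. The root arcs cost $M$, except that $(u_q,o)$ and $(o,t)$ cost $0$. The arc $(i,\ell)$ costs $\gamma_\ell+3M$, and $(\ell,j)$ costs $0$. The supply of $o$ balances the network.

*Table 1. The network $G_q$. Here $\deg j$ is the number of links at $j$.*

| Node | Supply | Initial arc | Final arc |
|---|---|---|---|
| tail $i$ | $\beta_i$ | $(i,o)$ | $(o,i)$ |
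| head $j$ | $\beta_j+B\deg j$ | $(o,j)$ | $(j,o)$ |
| link $\ell=(i,j)$ | $-B$ | $(\ell,j)$ | $(i,\ell)$ |

There are $2q+2$ tails, $4q+2$ heads and $8q+3$ links, so $n=14q+8$. Let $T_0$ consist of the initial arcs and $T^*$ of the final arcs. The next theorem shows that $G_q$ is easy for every feasible pivoting method.

**Theorem 5.1.** *The dual feasible region of $G_q$ is a combinatorial cube, and $T^*$ is the only primal feasible tree. Every DNSA run from $T_0$ has exactly $n-1=|T^*\setminus T_0|$ pivots. Every DNSA run from any other dual feasible tree has at most $2(n-1)$ pivots.*

*Proof.* The slacks of the two arcs of a hub sum to at least $M$, and they force $|w_i|\le M$. The slacks of the two arcs of a link $\ell=(i,j)$ then sum to $\gamma_\ell+3M-w_i+w_j\ge M$. A dual feasible tree therefore contains at most one arc of each pair, and so exactly one. Conversely, every choice of one arc per pair is a dual feasible tree. Thus $P$ is a cube, and each pivot replaces an arc by its partner.

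In such a tree every link is a leaf. Its initial arc would carry $-B$ and its final arc would carry $B$. Suppose that $\nu$ of the links at a hub use their final arcs. The net flow from the hub to $o$ is $\beta_i-\nu B$ for a tail $i$, and $\beta_j+\nu B$ for a head $j$. Hence the initial arc of a hub is negative exactly when $\nu\ge1$, and its final arc is negative exactly when $\nu=0$.

So links switch only from initial to final, and $\nu$ never decreases. Each hub switches at most twice. Starting from $T_0$, each node switches exactly once.

Finally, a feasible flow sends at least $B$ along each arc $(i,\ell)$. This exceeds $\beta_i$, so the flow uses every arc $(o,i)$ into a tail. Each head has positive supply, so the flow also uses every arc $(j,o)$. Its support therefore contains $T^*$. □

The exterior route through the same cube is exponentially long.

**Theorem 5.2.** *Started from $T_0$, DNEPSA makes at least $2^q$ iterations on $G_q$, however ties are broken.*

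*Proof.* Let $H(\lambda)$ be the uncapacitated problem on the hubs and $o$, with supplies $\beta$ at the hubs and $0$ at $o$. Its arcs are the root arcs of $G_q$, and the links with costs $\gamma_\ell-\lambda$. Put $\lambda=\alpha-3M$. We proceed in three parts.

*Part 1: the first phase solves $H(\lambda)$.* In this phase $I_-$ consists of all arcs $(\ell,j)$. Give the link $\ell=(i,j)$ the flow
$$z_\ell=x_{i\ell}=x_{\ell j}+B,$$
and keep the flows on the root arcs. This is a feasible flow of $H(\lambda)$. Under $w(\alpha)$, the slack of $\ell$ in $H(\lambda)$ is
$$\gamma_\ell-\lambda-w_i+w_j=s_{i\ell}+s_{\ell j}-\alpha=s_{i\ell}\ge0.$$
It is zero whenever $z_\ell>0$. By complementary slackness, the flow is optimal for $H(\lambda)$. This holds while $\alpha$ increases, and also after each push, including the push that ends the phase.

*Part 2: the first phase lasts beyond $\lambda=2^q$.* Let $\lambda\le2^q$. A directed cycle of $H(\lambda)$ either consists of the two root arcs of a hub, or has the form $o\to i\to j\to o$. Its cost is at least $M$ in the first case and at least $2M-2^q$ in the second. Both are positive, so optimal flows are acyclic and satisfy $z_\ell<B$. A type A iteration would produce $z_\ell=B$ for some link, which contradicts Part 1.

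*Part 3: the optimal flow takes many values.* A flow of $H(\lambda)$ that avoids the arcs of cost $M$ corresponds to a flow $\xi$ in $Z_q$. For each arc $a=(i,j)$ of $Z_q$, the link $(i,a)$ carries $\xi_a$ and the link $(j,a)$ carries $\kappa_a-\xi_a$. The link $(v_q,t)$ carries the value $y$ of $\xi$. The cost in $H(\lambda)$ is
$$\operatorname{cost}(\xi)-\lambda\Big(y+\sum_a\kappa_a\Big). \tag{5.2}$$

For $0\le\lambda\le2^q$, every optimal flow is of this kind. Otherwise, subtract it from the flow given by $\xi=0$ and decompose the difference conformally into cycles. One cycle decreases the flow on an arc of cost $M$ and increases it on no such arc. Its cost is at most $-M+\sum_\ell|\gamma_\ell-\lambda|<0$, contradicting optimality.

By (5.1) and (5.2), the optimal flow at $\lambda=j-\frac12$ has $y=j$, for $j=1,\dots,2^q$. So the first phase passes through at least $2^q$ different trees. □

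It remains to remove degeneracy, so that the example can be compared with Theorem 4.4.

**Theorem 5.3.** *Theorems 5.1 and 5.2 remain true after every sufficiently small perturbation of $c$ and of the balanced vector $b$. In particular, they hold for non-degenerate instances.*

*Proof.* Theorem 5.1 rests on finitely many strict inequalities. Parts 1 and 2 above apply to the perturbed data, with $H(\lambda)$ perturbed accordingly.

At each of the values $\lambda=j-\frac12$, the set $I_+$ gives a primal and dual feasible tree of the perturbed $H(\lambda)$. There are finitely many trees. For a small enough perturbation, this tree is therefore primal and dual feasible for the original data too. Its value of $y$ is then within less than $\frac12$ of $j$, so the $2^q$ flows are still different. □

## 6. Instances on which DNEPSA is faster than every DNSA rule

Quadratic distances in a dual transportation polyhedron [2] come from staircase-shaped trees, which can change only one corner at a time. A staircase alone is not enough here: if its tree has just one negative arc, Theorem 4.1 shows that DNEPSA is slow as well.

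We use two staircases, each of which can be bypassed only while a certain potential difference is large. A core of four nodes lets DNEPSA open both bypasses in turn, whereas a DNSA run can open at most one.

Fix $p\ge2$, and put $K=20p$ and $\varepsilon=1/p^2$. The *core* has nodes $o,u,a,v$, with
$$b_u=4K,\qquad b_a=2K,\qquad b_v=-K.$$
The arcs $(o,u)$, $(u,a)$ and $(o,v)$ cost $0$, the arc $(a,v)$ costs $8$, and the arcs $(u,o)$ and $(v,o)$ cost $16$. Its dual constraints are thus
$$0\le w_u\le16,\qquad0\le w_v\le16,\qquad w_u\le w_a\le w_v+8.$$
We write $\tau=w_u-w_v$.

A *grid* has nodes $X_0,\dots,X_p$ and $Y_0,\dots,Y_p$. For every $(i,j)\ne(0,0)$ it has an arc $(X_i,Y_j)$, called cell $[i,j]$. The costs are
$$c_{[0,j]}=1,\qquad c_{[p,0]}=\Lambda,\qquad c_{[i,j]}=-\varepsilon ij\ \text{ otherwise}.$$
The $2p$ nodes other than $X_0$ and $Y_0$ are *inner*. Each inner $X_i$ has supply $1$. Each inner $Y_j$ has supply $-1$, except that $Y_p$ has supply $-(p+1)$. The *tension* of the grid is $w_{X_0}-w_{Y_0}$.

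The instance $G'_p$ consists of the core and two grids:

- the first has $X_0=u$, $Y_0=v$ and $\Lambda=5$, so its tension is $\tau$;
- the second has $X_0=v$, $Y_0=u$ and $\Lambda=13$, so its tension is $-\tau$.

The supply of $o$ balances the network, and $n=4p+4$. The absolute supplies of all inner nodes sum to $6p$.

The tree $T_0$ contains $(o,u)$, $(u,a)$, $(o,v)$ and, in each grid, the cells $[i,0]$ and $[p,j]$ for $1\le i,j\le p$. Its four negative arcs are $(o,u)$, $(u,a)$ and the two cells $[p,0]$. The tree $T^*$ contains $(u,o)$, $(a,v)$, $(v,o)$ and, in each grid, the cells $[0,j]$ and $[i,p]$ for $1\le i,j\le p$.

The next theorem shows that DNEPSA wastes no iteration.

**Theorem 6.1.** *The tree $T_0$ is dual feasible and $T^*$ is the unique optimal tree. DNEPSA goes from $T_0$ to $T^*$, without ties, in $4p+1=|T^*\setminus T_0|$ iterations.*

*Proof.* We verify that the iterations are those of Table 2.

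*Table 2. The iterations of DNEPSA on $G'_p$.*

| $\alpha$ | Part | Entering | Leaving |
|---|---|---|---|
| $3+\frac j{2p}$, $j=1,\dots,p$ | grid 1 | $[0,j]$ | $[p,j]$ if $j<p$; $[p,0]$ if $j=p$ |
| $4$ | core | $(a,v)$ | $(o,v)$ |
| $7-\frac ip$, $i=p-1,\dots,1$ | grid 1 | $[i,p]$ | $[i,0]$ |
| $11+\frac j{2p}$, $j=1,\dots,p$ | grid 2 | $[0,j]$ | $[p,j]$ if $j<p$; $[p,0]$ if $j=p$ |
| $12$ | core | $(v,o)$ | $(u,a)$ |
| $15-\frac ip$, $i=p-1,\dots,1$ | grid 2 | $[i,p]$ | $[i,0]$ |
| $16$ | core | $(u,o)$ | $(o,u)$ |

In these trees, the flow on each core arc is within $6p$ of a nonzero multiple of $K$, so its absolute value is at least $14p$. The flows on cells have absolute value at most $2p$. Hence a core arc never leaves when a cell enters.

*The core.* The flows below are given up to the error $6p$.

- Initially $w_u=\alpha$, $w_a=2\alpha$ and $w_v=0$. The flows on $(o,u)$, $(u,a)$, $(o,v)$ are $-6K$, $-2K$, $K$. So $(a,v)$ enters at $\alpha=4$, and $(o,v)$ leaves.
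- Now $w_v=2\alpha-8$, and the flows on $(o,u)$, $(u,a)$ are $-5K$, $-K$. So $(v,o)$ enters at $\alpha=12$, and $(u,a)$ leaves.
- From then on $w_v=16$ and $w_a=24$, until $(u,o)$ replaces $(o,u)$ at $\alpha=16$.

Consequently
$$\tau=\alpha\ \text{ on }[0,4],\qquad\tau=8-\alpha\ \text{ on }[4,12],\qquad\tau=\alpha-16\ \text{ on }[12,16]. \tag{6.1}$$

*A grid.* Let $\sigma=\pm\tau$ be its tension, and measure potentials from $Y_0$. Initially
$$w_{X_i}=0\quad(1\le i<p),\qquad w_{X_p}=\Lambda-\alpha,\qquad w_{Y_j}=\Lambda-\alpha+j/p\quad(j\ge1).$$
The cell $[0,j]$ has slack $1-\sigma+\Lambda-\alpha+j/p$. By (6.1), this first vanishes at the value listed in Table 2. Until $[0,p]$ enters, all inner $Y_j$ have potential greater than $1$. The cells $[i,j]$ with $1\le i<p$ and $j\ge1$ have slack $w_{Y_j}-\varepsilon ij$, which is therefore positive. This also shows that $T_0$ is dual feasible.

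When $[0,j]$ enters, its cycle contains $[p,0]$ as a forward arc with flow $j-2p$. It contains $[p,j]$ as a backward arc, with flow $1$ if $j<p$ and flow $p+1$ if $j=p$. This gives the leaving arcs listed. Each cell $[p,j]$ that has left gains slack until $[0,p]$ enters.

Afterwards $w_{Y_j}=\sigma-1$ for all $j\ge1$. For each $1\le i<p$, the first non-tree cell of row $i$ to become tight is $[i,p]$, when $\sigma$ falls to $1+i/p$. By (6.1), this happens at the listed value of $\alpha$. The backward cells of the cycle are $[0,p]$, with flow $i+1$, and $[i,0]$, with flow $1$. So $[i,0]$ leaves.

Once $[i,p]$ is in the tree and all $Y_j$ are attached to $X_0$, no other cell of row $i$ enters. Indeed, $[i,j]$ has slack $\varepsilon i(p-j)>0$ for $1\le j<p$. For $i<p$, the cell $[i,0]$ has slack $1+i/p-\sigma$, which stays positive by (6.1). The cell $[p,0]$ has slack $\Lambda+2-\sigma>0$.

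There are $3+2(2p-1)=4p+1$ iterations. In $T^*$ all tree flows are positive and all other slacks are positive, so it is the only optimal tree. It shares with $T_0$ only the two cells $[p,p]$. □

For the lower bound we need one property of the grids. Give the missing cell $[0,0]$ the cost $1$. For $i<i'$ and $j<j'$, the costs then yield
$$s_{[i,j']}+s_{[i',j]}-s_{[i,j]}-s_{[i',j']}\ \ge\ \varepsilon(i'-i)(j'-j)\ >\ 0. \tag{6.2}$$

Suppose that $w\in P$ and that the tension of the grid is at most $1$. Then $s_{[0,0]}\ge0$ as well, so (6.2) shows that $[i,j']$ and $[i',j]$ cannot both be tight. The tight cells, together with $[0,0]$, therefore lie on a *staircase*: a sequence of $2p+1$ cells from $[0,0]$ to $[p,p]$ in which each step increases one index by one.

A staircase is a tree on the nodes of the grid, and it contains the edge $X_0Y_0$. Hence, at tension at most $1$, the tight arcs of a grid do not connect $X_0$ to $Y_0$.

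The next theorem says that DNSA cannot imitate the two swings of $\tau$ in (6.1).

**Theorem 6.2.** *In every DNSA run from $T_0$, one of the two grids has tension at most $1$ throughout.*

*Proof.* View the run as a continuous path in $P$. For a pivot that shifts the set $S$, put $S'=S\cap\{u,a,v\}$. A nonempty $S'$ has supply at least $K$, except for $S'=\{v\}$, which has supply $-K$. The inner nodes contribute at most $6p<K$ in absolute value. Thus $S'=\{v\}$ moves down, and every other nonempty $S'$ moves up. Moreover $S'\ne\{u,v\}$, since the complement of $S$ is connected and the only neighbours of $a$ are $u$ and $v$.

We obtain three facts.

(a) *The potentials $w_u$ and $w_a$ never decrease.* This is immediate from the directions above.

(b) *Once $\tau$ has decreased, $w_v$ never decreases.* A decrease of $\tau$ requires $S'=\{a,v\}$. Since $S$ is connected, the arc $(a,v)$ is then tight. Its slack could grow only if $v$ moved up without $a$, which we have excluded. So $w_v=w_a-8$ from then on, and (a) applies.

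(c) *If $\tau=0$, then $w_u=w_v\in\{0,16\}$.* At such a point neither grid connects $u$ to $v$ by tight arcs. The arcs $(u,a)$ and $(a,v)$ are not both tight, because their slacks sum to $8$. If $0<w_u=w_v<16$, then no arc at $o$ is tight, and $o,u,v$ lie in three different components of tight arcs. But at every point of a run there are at most two components.

Suppose that $\tau>0$ at some point. Then $w_u>0$ there. By (a) and (c), any later zero of $\tau$ has $w_u=16$, and $\tau\ge0$ from then on. So $\tau$ never becomes negative later.

Suppose instead that $\tau<0$ at some point. Then $w_v>0$ there, and $\tau$ has decreased from its initial value $0$. By (b) and (c), any later zero of $\tau$ has $w_v=16$, and $\tau\le0$ from then on.

Thus $\tau$ does not take both signs during a run, which proves the theorem. □

The grid whose bypass stays closed has to be crossed one corner at a time.

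**Theorem 6.3.** *Every DNSA run on $G'_p$ from $T_0$ has at least $p^2$ pivots. This bound and Theorem 6.1 remain true after every sufficiently small perturbation of $c$ and of the balanced vector $b$.*

*Proof.* Take the grid given by Theorem 6.2. Every tree of the run contains at least $2p$ of its cells, namely the first arc on the path from each inner node to $o$. By (6.2), these cells and $[0,0]$ form a full staircase.

A pivot changes at most one cell of the staircase. The two neighbouring cells remain, so the second index of the changed cell moves by exactly one. The sum of the second indices is $p(p+1)/2$ in $T_0$ and $p(p+1)/2+p^2$ in $T^*$. Hence there are at least $p^2$ pivots.

All comparisons in Theorem 6.1 are strict, so they survive a small perturbation. The trees of a perturbed DNSA run are dual feasible for the original costs, and each nonempty $S'$ moves in the same direction as before. Nothing else about the pivots was used in Theorem 6.2 or in the count above. □

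Since $n=4p+4$, we have $E=n-3$ and $D_{\min}\ge(n-4)^2/16$.

## 7. Conclusions and future work

The shortcut proposed in [6] exists: DNEPSA can beat every DNSA rule by a factor proportional to the number of nodes. The same freedom can cost an exponential factor on an instance where every DNSA rule is optimal. The two effects are of different sizes, because on non-degenerate instances the gain is at most quasi-polynomial. Both families use specially chosen networks and starting trees, so they do not contradict the measurements on random instances in [6].

Three questions remain open here. First, the largest value of $E$ for a given $D_{\max}$ lies between $2^{\Omega(D_{\max})}$ and $2^{O(D_{\max}\log D_{\max})}$, and we have not closed this gap. Second, we have not determined whether the quadratic gain of Section 6 is the largest possible; Theorem 4.5 is probably far from tight. Third, one negative arc permits neither a gain nor a loss, while our examples use four negative arcs for the gain and linearly many for the loss. It would be interesting to know whether two suffice in either case.
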